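\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of an Energy Bound on Missed Coefficients\\
in the Bernoulli-Gaussian Signal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal with a Bernoulli-Gaussian prior is observed in Gaussian noise through a
matrix with restricted isometry constant $\eps\le 1/3$. Som and Potter stated an explicit
bound on the norm of the coefficients missed by the size-constrained MAP estimate of the
support. We give a short proof of such a bound from one dual vector and one change of
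measure. It yields their statement exactly when the activity probability is at least
$10^{-13}$ or $\eps\le0.29$. In the remaining range it falls slightly short: we obtain
their probability with $1.05$ times their constant, or their constant with a smaller
exponent in the probability. The original argument has a gap, and we show that no argument
valid for each fixed support can reduce the factor $1.05$ to $1.045$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A sparse vector $\ve x\in\mathbb R^N$ is measured through a known matrix
$\ve A\in\mathbb R^{M\times N}$ and corrupted by noise $\ve e\in\mathbb R^M$, so that the
data are
\begin{equation}
\ve y=\ve A\ve x+\ve e .
\end{equation}
Support recovery asks which entries of $\ve x$ are non-zero. Entries below the noise level
cannot be found reliably, so it is natural to judge an estimate of the support by the
energy of the entries it leaves out. The main theorem of Som and
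Potter~\cite[Theorem~1]{SP} bounds this energy for the maximum \emph{a posteriori} (MAP)
estimate under a Bernoulli-Gaussian prior. This article gives a simpler route to that bound.

Sections~\ref{sec:related} and~\ref{sec:contrib} review earlier work and describe what is
proved here. Section~\ref{sec:problem} fixes the model and states the results.
Section~\ref{sec:proofs} contains the proofs, and section~\ref{sec:disc} gives a numerical
comparison and the question left open.

\subsection{Related Work}\label{sec:related}
Som and Potter~\cite{SP} split the MAP cost into a log-determinant, a quadratic form and a
penalty. They estimate these at the true and the selected supports, using singular value
decompositions of several submatrices of $\ve A$. We know of no other argument for their
theorem. One of its steps is not justified: in~\cite[section~3.2]{SP} a chi-squared tail
bound for a fixed subspace is applied to the projection of the noise onto the falsely
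selected columns, although the choice of these columns depends on the noise.

Ak\c{c}akaya and Tarokh~\cite{AT} used recovered energy as a criterion for Gaussian
measurement matrices. Birg\'e and Massart~\cite{BM} handled data-dependent models by a
weighted union bound, and Abramovich and Grinshtein~\cite{AG} proved oracle inequalities
for MAP model selection under a $g$-prior. Castillo \emph{et al.}~\cite{CSV} showed that
posteriors from suitable sparse priors select all sufficiently large coefficients. The
order of magnitude of our bound is familiar from this literature.

Our tools are also known. Summing likelihood ratios against the prior is the device
of Barron and Cover~\cite{BC} for minimum complexity estimators. The dual vector in
proposition~\ref{prop:dual} is the least-norm certificate used in $\ell_1$ recovery by
Fuchs~\cite{Fuchs} and by Cand\`es and Tao~\cite{CT}. We estimate it with the matrix
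inequality from the usual proof of the Kantorovich inequality.

\subsection{Contributions}\label{sec:contrib}
We write the missed norm as $\ve d^\top\ve y-\ve d^\top\ve e$, with $\ve d$ orthogonal to
the selected columns. If the selected support had generated the data, $\ve d^\top\ve y$
would be pure noise, and the definition of the MAP estimate transfers this fact to the true
model. The MAP cost is never expanded. Apart from standard tail bounds, the proof needs one
short proposition.

Theorem~\ref{th:main} holds for each fixed support. Corollary~\ref{cor:compare} deduces
the theorem of~\cite{SP} with its original constant and probability, except when both
$p<10^{-13}$ and $\eps>0.29$. \emph{In that range we do not prove the exact statement
of~\cite{SP} in general}, and our constant may be up to five percent larger.
Theorem~\ref{th:lower}, which is not needed for the upper bounds, shows that nearly all of
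this loss is unavoidable for a fixed support.

\section{Problem Statement}\label{sec:problem}
\subsection{Signal Model}
Each index in $\{1,\dots,N\}$ belongs to the support $S$ independently with probability
$p\in(0,\frac12)$. Thus a set $T$ has prior probability $w(T)=p^{|T|}(1-p)^{N-|T|}$. Given
$S$, the entries of $\ve x$ on $S$ are independent $\mathcal N(\mu_1,\sigma_1^2)$
variables and the others vanish. Here $\mu_1$ is arbitrary and $\sigma_1>0$. The noise
$\ve e\sim\mathcal N(\ve 0,\sigma_e^2\ve I)$ is independent of the signal.

A set used as a subscript on $\ve x$ or $\ve A$ selects entries or columns. We write
$\ve P_S$ for the orthogonal projection onto the column space of $\ve A_S$, and
$\ve P_S^\perp=\ve I-\ve P_S$. All norms are Euclidean.

\subsection{Coherence of Measurement Matrix}
As in~\cite{SP}, the matrix has the restricted isometry property (RIP) with a constant
$\eps\le\frac13$: every $\ve v$ with at most $4Np$ non-zero entries satisfies
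\begin{equation}\label{eq:rip}
(1-\eps)\|\ve v\|^2\le\|\ve A\ve v\|^2\le(1+\eps)\|\ve v\|^2 .
\end{equation}
Our bound depends on $\eps$ through
\begin{equation}\label{eq:kappa}
\kappa=8s(s-1),\qquad s=\frac{2}{\sqrt{3(1-\eps^2)}} .
\end{equation}
The number $\kappa$ increases with $\eps$. It is below $2$ at $\eps=0.29$, and at
$\eps=\frac13$ it equals $12-4\sqrt6<2.205=2(1.05)^2$.

\subsection{Support Recovery}
Let $f_T$ be the density of $\ve y$ when the support is $T$, that is, the density of
$\mathcal N(\mu_1\ve A_T\ve 1,\ \sigma_1^2\ve A_T\ve A_T^\top+\sigma_e^2\ve I)$. The
estimator of~\cite{SP} is
\begin{equation}\label{eq:map}
\Sh=\arg\max_{T\in\cF}\,w(T)f_T(\ve y),\qquad \cF=\{T:|T|\le2Np\},
\end{equation}
with ties broken by any fixed rule.

\subsection{Energy in Missed Coefficients}
Fix $\beta>1$ and put
\[
L=2\ln\frac{1-p}{p},\qquad
C=L+\ln\Bigl(1+\frac{4\sigma_1^2}{3\sigma_e^2}\Bigr),\qquad
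\delta=e^{-Np(\beta-1-\ln\beta)} .
\]

\begin{theorem}[Energy Bound for a Fixed Support]\label{th:main}
Let $S\in\cF$. Conditionally on the support being $S$, with probability exceeding
$1-3\delta$,
\[
\|\ve x_{S\setminus\Sh}\|\le K\sqrt{Np}\,\sigma_e,\qquad\text{where}\quad
K=\sqrt{\kappa\Bigl(\frac{3C|S|}{4Np}+\frac L2+\frac{9\beta}{2}\Bigr)}+\sqrt{3\beta}.
\]
\end{theorem}

The statement in~\cite{SP} is that, for the random support,
\begin{equation}\label{eq:SP}
\PP\Bigl[\|\ve x_{S\setminus\Sh}\|\le K_1\sqrt{Np}\,\sigma_e\Bigr]
>\bigl(1-e^{-Np(2\ln2-1)}\bigr)(1-3\delta),
\end{equation}
where $K_1=2(\sqrt{7\beta+C}+\sqrt\beta)$. Averaging theorem~\ref{th:main} over $S$ gives
the following.

\begin{corollary}\label{cor:compare}\leavevmode
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:SP} holds if $\eps\le0.29$, or $L\le60\beta$, or
$N\le10^{12}$. In particular it holds whenever $p\ge10^{-13}$.
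\item[(b)] For all parameter values, \eqref{eq:SP} holds with $1.05K_1$ in place of $K_1$.
\item[(c)] For all parameter values, \eqref{eq:SP} holds with $K_1$ unchanged and $0.229$
in place of $2\ln2-1\approx0.386$.
\end{enumerate}
\end{corollary}

\subsection{Sharpness for a Fixed Support}
\begin{theorem}[Lower Bound for a Fixed Support]\label{th:lower}
There is a sequence of models with $N\to\infty$, $M/N\to0$, $Np=\frac12$ and
$\eps=\frac13$ such that, for every fixed $\beta>1$,
\[
\PP\Bigl[\|\ve x_{S\setminus\Sh}\|>1.045\,K_1\sqrt{Np}\,\sigma_e\ \Big|\ S=\{1\}\Bigr]
\longrightarrow1 .
\]
\end{theorem}

The argument in~\cite{SP} uses the randomness of $S$ only to estimate $\PP[S\in\cF]$. If
it were valid, it would prove theorem~\ref{th:main} with $K_1$ in place of $K$. Taking
$\beta$ so large that $3\delta<1$, we see from theorem~\ref{th:lower} that this is false.
Theorem~\ref{th:lower} does not refute the averaged statement~\eqref{eq:SP}.

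\section{Proofs}\label{sec:proofs}
Throughout this section $k=Np$.

\subsection{Some Propositions}
\begin{proposition}\label{prop:dual}
Let $S,T\in\cF$, and let $\ve u\in\mathbb R^N$ be supported on $S$ with $\|\ve u\|\le1$.
There is a vector $\ve d\in\mathbb R^M$, linear in $\ve u$, such that $\ve A^\top\ve d$
agrees with $\ve u$ on $S\cup T$ and
\[
\|\ve d\|^2\le\tfrac32,\qquad
\tfrac43\|\ve d\|^2+4\|\ve P_S^\perp\ve d\|^2\le\kappa .
\]
\end{proposition}
\begin{proof}
Let $U=S\cup T$ and regard $\ve u$ as a vector indexed by $U$. By~\eqref{eq:rip} the
eigenvalues of $\ve G=\ve A_U^\top\ve A_U$ lie in $[1-\eps,1+\eps]$. Take
$\ve d=\ve A_U\ve G^{-1}\ve u$. Then $\ve A_U^\top\ve d=\ve u$ and
$\|\ve d\|^2=\ve u^\top\ve G^{-1}\ve u\le\frac32$. Since $\ve A_U\ve u$ lies in the column
space of $\ve A_S$,
\[
\|\ve P_S^\perp\ve d\|^2\le\|\ve d-s\ve A_U\ve u\|^2
=\ve u^\top(\ve G^{-1}-2s\ve I+s^2\ve G)\ve u .
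\]
Each eigenvalue $\lambda$ of $\ve G$ satisfies $(\lambda-1)^2\le\eps^2$, that is,
$(1-\eps^2)/\lambda+\lambda\le2$. As $\frac{16}{3}=4s^2(1-\eps^2)$, it follows that
\[
\tfrac43\|\ve d\|^2+4\|\ve P_S^\perp\ve d\|^2
\le\ve u^\top\Bigl(4s^2\bigl[(1-\eps^2)\ve G^{-1}+\ve G\bigr]-8s\ve I\Bigr)\ve u
\le8s^2-8s. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tail}
Let $\ve z\sim\mathcal N(\ve0,\ve I_n)$. For fixed $\ve v$ and $r\ge0$ we have
$\PP[\ve v^\top\ve z>r\|\ve v\|]\le\frac12e^{-r^2/2}$. If $n\le2k$, then
$\PP[\|\ve z\|^2>2\beta k]\le\delta$.
\end{proposition}
\begin{proof}
For the first bound, integrate $e^{-(r+t)^2/2}\le e^{-r^2/2}e^{-t^2/2}$ over $t\ge0$. For
the second, apply Markov's inequality to $\exp(\frac{\beta-1}{2\beta}\|\ve z\|^2)$, whose
mean is $\beta^{n/2}\le\beta^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Rescale so that $\sigma_e=1$, and condition on the support $S$, which we may assume is not
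empty. By convexity $1-p\ge4^{-p}$ on $[0,\frac12]$. Since the weights $w(T)$ sum to one,
we obtain in turn
\begin{equation}\label{eq:prior}
w(T)\ge4^{-k}e^{-L|T|/2},\qquad |\cF|\le4^ke^{Lk}.
\end{equation}

For $T\in\cF$, apply proposition~\ref{prop:dual} to
$\ve u=\ve x_{S\setminus T}/\|\ve x_{S\setminus T}\|$, extended by zeros, or to
$\ve u=\ve0$ if the denominator vanishes. The resulting vector $\ve d_T$ is a function of
$\ve x$ alone. It satisfies $\ve A_T^\top\ve d_T=\ve0$ and
\begin{equation}\label{eq:identity}
\|\ve x_{S\setminus T}\|=\ve d_T^\top\ve A\ve x
=\ve d_T^\top\ve y-(\ve P_S^\perp\ve d_T)^\top\ve e-\ve d_T^\top\ve P_S\ve e .
\end{equation}
Put $Z=\|\ve x_S-\mu_1\ve1\|^2/\sigma_1^2$, $r_1=\sqrt{C|S|+5\beta k}$ and
$r_2=\sqrt{2Lk+3\beta k}$. We exclude three events:
\begin{align*}
B_0&=\{Z>2\beta k\ \text{ or }\ \|\ve P_S\ve e\|^2>2\beta k\},\\
B_1&=\{Z\le2\beta k\ \text{ and }\ \ve d_{\Sh}^\top\ve y>r_1\|\ve d_{\Sh}\|\},\\
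B_2&=\{-(\ve P_S^\perp\ve d_T)^\top\ve e>r_2\|\ve P_S^\perp\ve d_T\|
\ \text{ for some }T\in\cF\}.
\end{align*}
Outside them, \eqref{eq:identity} with $T=\Sh$, the Cauchy--Schwarz inequality and
proposition~\ref{prop:dual} give
\begin{align*}
\|\ve x_{S\setminus\Sh}\|
&\le r_1\|\ve d_{\Sh}\|+r_2\|\ve P_S^\perp\ve d_{\Sh}\|+\sqrt{3\beta k}\\
&\le\sqrt{\kappa\bigl(\tfrac34r_1^2+\tfrac14r_2^2\bigr)}+\sqrt{3\beta k}=K\sqrt k .
\end{align*}

It remains to bound the three probabilities. Proposition~\ref{prop:tail} gives
$\PP[B_0]\le2\delta$. Since $\ve e$ is independent of $\ve x$, it also gives
\[
\PP[B_2]\le\tfrac12|\cF|e^{-r_2^2/2}\le\tfrac12\,4^ke^{-3\beta k/2}<\tfrac12\delta ,
\]
where the last step uses $\ln4-1<\frac12<\frac\beta2+\ln\beta$.

For $B_1$ we change measure. Let $g(\ve x_S)=(2\pi\sigma_1^2)^{-|S|/2}e^{-Z/2}$ be the
prior density of $\ve x_S$. Its posterior density given $\ve y$ is Gaussian with inverse
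covariance $\ve A_S^\top\ve A_S+\sigma_1^{-2}\ve I$, whose eigenvalues are at most
$\frac43+\sigma_1^{-2}$. Bounding this density by its peak, we get
\[
g(\ve x_S\mid\ve y)\le\Bigl(\frac{4/3+\sigma_1^{-2}}{2\pi}\Bigr)^{|S|/2}
=e^{(C-L)|S|/2+Z/2}\,g(\ve x_S).
\]
Where $\Sh=T$, the definition~\eqref{eq:map} gives
$f_S(\ve y)\le w(T)f_T(\ve y)/w(S)$. By~\eqref{eq:prior}, the joint density of
$(\ve x_S,\ve y)$ therefore satisfies
\begin{equation}\label{eq:change}
g(\ve x_S\mid\ve y)f_S(\ve y)\le4^ke^{C|S|/2+\beta k}\,w(T)\;g(\ve x_S)f_T(\ve y)
\qquad\text{on }B_1\cap\{\Sh=T\}.
\end{equation}
Under the product density $g(\ve x_S)f_T(\ve y)$, the vector $\ve y$ is independent of
$\ve d_T$ and is a combination of the columns of $\ve A_T$ plus standard Gaussian noise.
Since $\ve A_T^\top\ve d_T=\ve0$, the event $\ve d_T^\top\ve y>r_1\|\ve d_T\|$ has
probability at most $\frac12e^{-r_1^2/2}$ under this density. Integrating~\eqref{eq:change}
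and summing over $T$ yields
\[
\PP[B_1]\le4^ke^{C|S|/2+\beta k}\cdot\tfrac12e^{-r_1^2/2}\sum_{T\in\cF}w(T)
\le\tfrac12\,4^ke^{-3\beta k/2}<\tfrac12\delta .
\]
Hence $\PP[B_0\cup B_1\cup B_2]<3\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:compare}}
We may assume $3\delta\le1$. For $c>1$, Markov's inequality applied to $c^{|S|}$ gives
$\PP[|S|>ck]\le e^{-k(c\ln c-c+1)}$. The rate $c\ln c-c+1$ equals $2\ln2-1$ at $c=2$ and
exceeds $0.229$ at $c=\frac74$. So it suffices to compare $K$ with $K_1$, for $|S|\le2k$ in
(a) and (b) and for $|S|\le\frac74k$ in (c). Write $K=\sqrt{\kappa Q}+\sqrt{3\beta}$, and
recall that $0<L\le C$ and $\kappa<2.205$.

If $|S|\le2k$, then $Q\le2(C+7\beta)$, so $K\le\max\{1,\sqrt{\kappa/2}\}K_1$. This proves
(b) and the case $\eps\le0.29$ of (a). If $|S|\le\frac74k$, then
$\kappa Q\le2.205(\frac{29}{16}C+\frac92\beta)\le4(C+7\beta)$, which proves (c).

If $|S|\le2k$ and $L\le60\beta$, then $0.3L\le18\beta$ and $0.11L\le\sqrt{\beta L}$. Using
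$4(2-\sqrt3)>1$, we find
\[
\kappa Q\le4C+0.41L+10\beta\le4(C+7\beta)+\sqrt{\beta L}
\le\bigl(2\sqrt{C+7\beta}+(2-\sqrt3)\sqrt\beta\bigr)^2,
\]
so $K\le K_1$. This covers $p\ge10^{-13}$, because $2\ln10^{13}<60$. Finally, if
$N\le10^{12}$ and $p<10^{-13}$, then $|S|\le2k$ forces $S=\emptyset$ and nothing is
missed. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Take $p=1/(2N)$, so that $L=2\ln(2N-1)$, the family $\cF$ consists of the empty set and the
singletons, and~\eqref{eq:rip} concerns pairs of columns. Set $\sigma_e=1$,
$\sigma_1^2=\sqrt L$ and $\mu_1=1.35\sqrt{6L/5}$. Let $m=\lfloor N/\ln N\rfloor$ and
$M=m+\lceil36\ln N\rceil$. In the standard basis $\ve b_1,\dots,\ve b_M$, the first $m$
columns of $\ve A$ are
\[
\ve a_1=\sqrt{\tfrac56}\,\ve b_1,\qquad
\ve a_j=\sqrt{\tfrac1{10}}\,\ve b_1+\sqrt{\tfrac{16}{15}}\,\ve b_j\quad(2\le j\le m).
\]
The other columns are unit vectors supported on the last $M-m$ coordinates, with pairwise
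inner products of modulus at most $\frac13$. Such vectors exist: for normalized random sign
vectors, Hoeffding's inequality bounds the failure probability of each pair by
$2e^{-(M-m)/18}\le2N^{-2}$, and there are fewer than $N^2/2$ pairs. For $2\le i<j\le m$ the
Gram matrix of $\ve a_i,\ve a_j$ has eigenvalues $\frac76\pm\frac1{10}$. For $2\le j\le m$
that of $\ve a_1,\ve a_j$ has eigenvalues $1\pm\frac13$. All remaining pairs are
orthogonal, so~\eqref{eq:rip} holds with $\eps=\frac13$.

Condition on $S=\{1\}$ and put $\eta_j=\ve a_j^\top\ve y/\|\ve a_j\|$. Let $J$ maximize
$e_j$ over $2\le j\le m$. All limits below are in probability. The maximum of $m-1$
independent standard Gaussians satisfies $e_J/\sqrt{2\ln m}\to1$, so $e_J/\sqrt L\to1$.
Also $x_1/\mu_1\to1$. Hence
\[
\frac{\eta_1}{\sqrt L}\to1.35,\qquad
\frac{\eta_J}{\sqrt L}=\frac{\sqrt3\,\eta_1+\sqrt{32}\,e_J}{\sqrt{35L}}
\to\frac{1.35\sqrt3+\sqrt{32}}{\sqrt{35}}>1.351 .
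\]
The densities $f_{\{j\}}$ and $f_\emptyset$ differ only in the direction of $\ve a_j$, and
\[
2\ln\frac{f_{\{j\}}(\ve y)}{f_\emptyset(\ve y)}
=\eta_j^2-\frac{(\eta_j-\mu_1\|\ve a_j\|)^2}{1+\sigma_1^2\|\ve a_j\|^2}
-\ln(1+\sigma_1^2\|\ve a_j\|^2).
\]
For $j=1$ and $j=J$, the last two terms divided by $L$ tend to zero. Thus
$f_{\{J\}}(\ve y)>f_{\{1\}}(\ve y)$ with probability tending to one. The two singletons
have the same prior weight, so on this event $\Sh\ne\{1\}$ and the missed norm is $|x_1|$.
Since $C/L\to1$, we conclude that
$|x_1|/(K_1\sqrt{Np})\to1.35\sqrt{3/5}>1.045$. \qed

\section{Discussion}\label{sec:disc}
At ordinary parameter values theorem~\ref{th:main} improves on the constant of~\cite{SP}.
The example given there has $p=0.01$, $\sigma_1^2/\sigma_e^2=625$ and $\beta=1.6$, for
which $K_1\approx12.94$. With $\eps=\frac13$, our theorem gives $K<11.06$ for every
$S\in\cF$, with the same probability guarantee.

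The energy bound also gives a condition for missing nothing. Fix $S\in\cF$ and $r>0$. By
proposition~\ref{prop:tail} and a union bound, every active coefficient has modulus at
least $|\mu_1|-r\sigma_1$, except with probability at most $Np\,e^{-r^2/2}$. So if
$|\mu_1|>r\sigma_1+K\sqrt{Np}\,\sigma_e$, then $S\subseteq\Sh$ with conditional probability
exceeding $1-3\delta-Np\,e^{-r^2/2}$. We make no claim about the second theorem
of~\cite{SP}, which states a different probability and also treats false alarms.

We leave open whether~\eqref{eq:SP} holds exactly as written when $0.29<\eps\le\frac13$,
$L>60\beta$ and $N>10^{12}$. By the proof of corollary~\ref{cor:compare}, only supports
with $\frac74Np<|S|\le2Np$ are at issue. By theorem~\ref{th:lower}, a proof could not treat
all supports in $\cF$ alike and would have to make further use of the randomness of $S$.

\end{document}
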